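\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{hardagain}{Theorem \ref{thm:hard}}
\newtheorem*{algagain}{Theorem \ref{thm:alg}}
\newcommand{\vz}{\mathbf{0}}
\newcommand{\vo}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\slot}{\mathrm{slot}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Tight Conditional Hardness for $k$-Column-Sparse Packing\\
Integer Programs When $k$ Is Part of the Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study packing integer programs $\{\max cx : Ax \le b,\ \vz \le x \le d\}$ with nonnegative data and at most $k$ nonzeroes in each column of $A$, where $k$ is part of the input. The best published approximation ratio is $2k+o(k)$. The best published lower bound, about $k/4$, is inherited from 0-1 programs, for which it is tight. We show that for every fixed $\epsilon>0$ no polynomial-time algorithm has ratio $(1-\epsilon)k+O(1)$, unless 3SAT with $n$ clauses can be solved in randomized time $2^{\sqrt n\,\mathrm{polylog}\,n}$. The main idea is to nest many copies of a hard instance so that all levels of the nesting share the same rows. To show that the bound is tight, we give a polynomial-time algorithm with ratio $(1+\epsilon)k+O(1/\epsilon)$. Under the stated assumption, the best leading coefficient is therefore exactly 1, four times its value for 0-1 programs. The lower bound uses unequal profits and a value of $k$ that grows with the input.
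\end{abstract}

\section{Introduction}
Can a sparse integer program with arbitrary coefficients be approximated as well as one whose coefficients are all 0 or 1? Pritchard and Chakrabarty~\cite{PC11} set out to find the best approximation ratios for packing and covering programs with sparse rows or sparse columns. They observed that in each of the four resulting cases, the best lower bound then known came from 0-1 programs. For the two covering cases this is now known to be the right answer up to lower-order terms. Row-sparse packing contains Max Independent Set, so sparsity alone gives no guarantee there. This paper concerns the remaining case, column-sparse packing.

A \emph{packing integer program} (PIP) has the form $\{\max cx : Ax\le b,\ \vz\le x\le d,\ x \text{ integral}\}$, where $A,b,c,d$ are nonnegative and rational and entries of $d$ may be infinite. We assume that the optimum is finite. We call the columns \emph{items} and the $c_j$ \emph{profits}. A matrix or program is \emph{$k$-column-sparse} ($k$-CS) when no column has more than $k$ nonzero entries. An \emph{$\alpha$-approximation algorithm} always outputs a feasible solution, and the profit of this solution is at least $\OPT/\alpha$ (with probability at least $2/3$, if the algorithm is randomized). We write $N$ for the input length, and $\Ot(\cdot)$ hides factors polylogarithmic in its argument. Unless we say otherwise, $k$ is part of the input, so \emph{polynomial time} means time polynomial in $N$ with no further dependence on $k$.

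\subsection{Lower Bounds}
When $A$ and $b$ are 0-1, a $k$-CS PIP is an instance of weighted $k$-set packing. Hazan, Safra \& Schwartz~\cite{HSS06} proved that this problem is hard to approximate within $\Omega(k/\log k)$. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the bound was raised to about $k/12$ by Lee, Svensson \& Thiery~\cite{LST25} and to about $k/8$ by Minzer \& Zheng~\cite{MZ26}. Very recently Hu et al.~\cite{HMWZC26} and Hajiaghayi \& Mittal~\cite{HM26} reached $(1/4-\epsilon)k$ and gave matching algorithms. In particular, the algorithm of~\cite{HMWZC26} has ratio $(1/4+\epsilon)k+O_\epsilon(1)$ with $k$ part of the input. Thus 0-1 programs have nothing more to give, and we know of no stronger published lower bound for general $k$-CS PIPs. Our main result, proved in Section~\ref{sec:hard}, is the following.

\begin{theorem}\label{thm:hard}
Let $0<\epsilon<1$ and $C\ge 0$ be constants. If $k$-CS PIPs, with $k$ part of the input, have a randomized polynomial-time $((1-\epsilon)k+C)$-approximation algorithm, then 3SAT with $n$ clauses has a bounded-error algorithm with running time $2^{\Ot(\sqrt n)}$. This holds both for $d=\vo$ and for programs without multiplicity constraints.
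\end{theorem}

The assumption that 3SAT has no such algorithm asks for much less than the randomized exponential time hypothesis~\cite{IPZ01}. It would not be contradicted by an algorithm with running time $2^{o(n)}$, or even $2^{n^{0.51}}$.

The proof places one copy of a hard gadget at each node of a deep tree. Choosing an item at a node forbids all items in certain subtrees below it. In a yes-instance, about $k$ chosen items share the cost of each lost subtree; in a no-instance there is almost no sharing. The difficulty is to keep the columns sparse. An item is exposed to about $k$ groups of items at \emph{each} of its ancestors, and we handle all of these with a single set of about $k$ rows. In return, an item needs a nonzero entry for every node that it forbids, so the whole tree must have far fewer than $k$ nodes. We make this possible with a second system of constraints, which in a no-instance lets only a few items be chosen out of exponentially many.

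\subsection{Upper Bounds}
Pritchard and Chakrabarty~\cite{PC11} gave a $(2k^2+2)$-approximation algorithm for $k$-CS PIPs. Bansal, Korula, Nagarajan \& Srinivasan~\cite{BKNS12} improved the ratio to $ek+o(k)$, and Brubach, Sankararaman, Srinivasan \& Xu~\cite{BSSX20} to $2k+o(k)$. The relaxation used in the last two papers has integrality gap at least $2k-1$~\cite{BKNS12}. To show that the leading coefficient in Theorem~\ref{thm:hard} is the right one, we prove the following companion result in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:alg}
For every fixed $0<\epsilon<1$, $k$-CS PIPs with $k$ part of the input have a deterministic polynomial-time $((1+\epsilon)k+O(1/\epsilon))$-approximation algorithm.
\end{theorem}

\subsection{Other Work}
When the nonzeroes within each column are equal, Parekh~\cite{Par11} obtained ratio $2k$. For $k=2$ this is demand matching, where Goemans \& Pan~\cite{GP26} recently obtained ratio $3/2+\sqrt2+\epsilon$.

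Several of our ingredients are borrowed. Rows that mix unit coefficients with tiny ones appear in the integrality gap example of~\cite{BKNS12}. Lemma~\ref{lem:tickets} is the randomized FGLSS reduction~\cite{FGLSS96,Zuc96}, run at the subexponential scale used in~\cite{AIM14,CCK17,DM18}. The use of pairwise disagreement in Label Cover goes back to Feige~\cite{Fei98}, and recursively nested instances were used for scheduling lower bounds by Chuzhoy \& Naor~\cite{CN06}. Our algorithm combines exchanges around a common centre, as in Berman~\cite{Ber00}, with the round-or-cut use of the ellipsoid method due to Carr et al.~\cite{CFLP00}. Its double counting is a weighted form of that in~\cite{BHNSS06,PC11}.

\subsection{Summary}
Table~\ref{tab} lists the three cases in which sparsity gives a guarantee. Under the assumption of Theorem~\ref{thm:hard}, column-sparse packing is the only one in which general coefficients change the leading term.

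\begin{table}[ht]
\centering
\begin{tabular}{|l|cc|cc|}
\hline
 & \multicolumn{2}{c|}{0-1 programs} & \multicolumn{2}{c|}{General programs}\\
 & lower bound & upper bound & lower bound & upper bound\\
\hline
Row-sparse covering & $k$ \cite{DGKR05} & $k$ & $k$ & $k$ \cite{PC11}\\
Column-sparse covering & $\ln k$ \cite{Tre01} & $\ln k$ & $\ln k$ & $\ln k$ \cite{CHS15}\\
Column-sparse packing & $k/4$ \cite{HM26,HMWZC26} & $k/4$ \cite{HM26,HMWZC26} & $\mathbf{k}$ & $\mathbf{k}$\\
\hline
\end{tabular}
\caption{Leading terms for large $k$, up to a factor $1\pm\epsilon$, with $k$ part of the input. All lower bounds are conditional. The bold entries are Theorems~\ref{thm:hard} and~\ref{thm:alg}.}\label{tab}
\end{table}

\section{Hardness of $k$-Column-Sparse PIPs}\label{sec:hard}
We identify sets of items with their characteristic vectors. The object that we place at each node of the tree is the following.

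\begin{defn}
A \emph{gadget} consists of a finite set $\Omega$ with $|\Omega|\ge2$, a set $J$ of items partitioned into \emph{groups}, a \emph{footprint} $F_j\subseteq\Omega$ for each $j\in J$, and a system $Bx\le\vo$ with $B\ge0$ and columns indexed by $J$. All footprints have the same size $t$. For each group $G$, the system contains the row $\sum_{j\in G}x_j\le1$. A set $S\subseteq J$ is \emph{admissible} if it satisfies the system, and we write $F(S)=\bigcup_{j\in S}F_j$. The gadget has \emph{degree} $D$ if for each $\omega\in\Omega$, the items $j$ with $\omega\in F_j$ belong to at most $D$ groups.
\end{defn}

In a gadget of degree $D$, every admissible $S$ satisfies $t|S|/D\le|F(S)|\le t|S|$. The next proposition says that the two extremes are hard to tell apart, even when $D$ is a very large power of $|\Omega|$.

\begin{prop}\label{prop:gadget}
Given a 3CNF formula $\varphi$ with a sufficiently large number $n$ of clauses, we can construct, in randomized time $2^{\Ot(\sqrt n)}$, positive integers $\ell\ge\log_2 n$, $R$, $K$, $D$ and a gadget of degree $D$ with the following properties.
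\begin{enumerate}
\item[(a)] The matrix $B$ is $2K$-CS, $\ |\Omega|^{\ell R}\le K\le 2D/\ell$, and $D\le 2^{\Ot(\sqrt n)}$.
\item[(b)] If $\varphi$ is satisfiable, some admissible set $O$ has $t|O|=D|\Omega|/R$ and $|F(O)|\le|\Omega|/R$.
\item[(c)] If $\varphi$ is unsatisfiable, then with probability at least $0.99$ every admissible set $S$ has
\[
|F(S)|\ \ge\ \Bigl(1-\frac1\ell\Bigr)t|S|-\frac{|\Omega|}{\ell^2R}.
\]
\end{enumerate}
\end{prop}

We first derive the main theorem from the proposition, and then construct the gadget.

\begin{hardagain}
Let $0<\epsilon<1$ and $C\ge0$ be constants. A randomized polynomial-time $((1-\epsilon)k+C)$-approximation algorithm for $k$-CS PIPs, with $k$ part of the input, gives a bounded-error $2^{\Ot(\sqrt n)}$-time algorithm for 3SAT with $n$ clauses. This holds both for $d=\vo$ and without multiplicity constraints.
\end{hardagain}
\begin{proof}
Apply Proposition~\ref{prop:gadget} to $\varphi$, and put $L=\ell R$. A \emph{node} is a word over the alphabet $\Omega$ of length at most $L-1$, including the empty word. There are at most $|\Omega|^L\le K$ nodes. We write $p\preceq p'$ when $p$ is a prefix of $p'$, possibly equal to it. For each $\omega\in\Omega$, give distinct numbers from $\{1,\dots,D\}$ to the groups that have an item with $\omega$ in its footprint. For $\omega\in F_j$, let $\slot(j,\omega)$ be the number given to the group of $j$.

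The PIP has a variable $x_{p,j}$ of profit $t|\Omega|^{-|p|-1}$ for every node $p$ and item $j\in J$. For every node $p$ we impose a copy of the system $Bx\le\vo$ on the variables $(x_{p,j})_{j\in J}$. In addition, for every node $p'$ and every $i\in\{1,\dots,D\}$ we impose
\begin{equation}\label{eq:row}
\frac1{|J|}\sum_{j\in J}x_{p',j}\ +\sum_{(p,\omega):\,p\omega\preceq p'}\ \ \sum_{\substack{j:\ \omega\in F_j\\ \slot(j,\omega)=i}}x_{p,j}\ \le\ 1 .
\end{equation}
The group rows imply $x\le\vo$, so it does not matter whether we include multiplicity constraints. The program can be written down in time $2^{\Ot(\sqrt n)}$.

\medskip\noindent\emph{Sparsity.}
The variable $x_{p,j}$ appears in at most $2K$ rows of its copy of $B$, and in the $D$ rows~\eqref{eq:row} with $p'=p$. For any other node $p'$ it appears in at most one row~\eqref{eq:row}, because $p$ and $p'$ determine $\omega$. So the program is $k$-CS for
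\[
k=D+3K\le(1+6/\ell)D .
\]

\medskip\noindent\emph{Satisfiable formulas.}
Take $O$ from (b). Call a node \emph{live} if none of its letters lies in $F(O)$. Choose the items of $O$ at every live node, and nothing at other nodes. All copies of $B$ are satisfied. If $p'$ is live, then in~\eqref{eq:row} the second term is zero and the first is at most 1. If $p'$ is not live, the first term is zero. Moreover, just one pair $(p,\omega)$ with $p\omega\preceq p'$ has $p$ live and $\omega\in F(O)$, namely the one given by the first letter of $p'$ that lies in $F(O)$. The items of $O$ are in distinct groups, so at most one of them has $\slot(j,\omega)=i$. Hence the second term is at most 1, and the solution is feasible.

At least $((1-1/R)|\Omega|)^h$ nodes of length $h$ are live. Therefore
\[
\OPT\ \ge\ \sum_{h=0}^{L-1}\Bigl(1-\frac1R\Bigr)^h\,\frac{t|O|}{|\Omega|}
\ =\ D\Bigl(1-\Bigl(1-\frac1R\Bigr)^{L}\Bigr)\ \ge\ (1-e^{-\ell})D .
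\]

\medskip\noindent\emph{Unsatisfiable formulas.}
Suppose that the conclusion of (c) holds. Take any feasible solution, and let $S_p$ be the admissible set that it chooses at node $p$. If $\omega\in F(S_p)$ and $p\omega\preceq p'$, then the second term of some row~\eqref{eq:row} for $p'$ is at least 1, which forces $S_{p'}=\varnothing$. So among the words $p\omega$ with $\omega\in F(S_p)$, none is a proper prefix of another. A uniformly random word of length $L$ thus begins with at most one of them, and
\[
\sum_p|F(S_p)|\,|\Omega|^{-|p|-1}\le1 .
\]
Multiply the inequality in (c) for $S_p$ by $|\Omega|^{-|p|-1}$ and sum over $p$. Since $\sum_p|\Omega|^{-|p|}=L$, we get
\[
\Bigl(1-\frac1\ell\Bigr)\sum_p t|S_p|\,|\Omega|^{-|p|-1}\ \le\ 1+\frac{L}{\ell^2R}\ =\ 1+\frac1\ell .
\]
The sum on the left is the profit of the solution. Hence $\OPT\le(\ell+1)/(\ell-1)$.

\medskip
Now run the approximation algorithm, and accept $\varphi$ if the profit found exceeds $(\ell+1)/(\ell-1)$. An unsatisfiable formula is accepted with probability at most $0.01$. For a satisfiable formula, with probability at least $2/3$ the profit is at least
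\[
\frac{(1-e^{-\ell})D}{(1-\epsilon)(1+6/\ell)D+C}.
\]
As $n\to\infty$ we have $\ell\to\infty$ and $D\ge\ell/2$, so this quantity tends to $1/(1-\epsilon)>1$. Thus the formula is accepted once $n$ is large.
\end{proof}

\subsection{Tools for the Gadget}
We use two forms of the PCP theorem. The first is the quasilinear-size PCP.

\begin{fact}[\cite{BS08,Din07}]\label{fact:pcp}
There is a constant $\eta>0$ and a polynomial-time algorithm that turns a 3CNF formula $\varphi$ with $n$ clauses into a 3CNF formula $\varphi'$ with $m=\Ot(n)$ variables, such that the following holds. If $\varphi$ is satisfiable then so is $\varphi'$. Otherwise every assignment violates at least an $\eta$ fraction of the clauses of $\varphi'$.
\end{fact}

A \emph{Label Cover} instance is a simple bipartite graph with sides $U$ and $V$, together with alphabets $\Sigma_U,\Sigma_V$ and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge $uv$. We require every vertex of $U$ to have the same degree $\Delta_U$, and every vertex of $V$ to have the same degree $\Delta_V$. A labelling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The second form comes from parallel repetition.

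\begin{fact}[\cite{ALMSS98,Raz98}; see \cite{Fei98} for regularity]\label{fact:lc}
Given a 3CNF formula $\varphi$ with $n$ clauses and $0<\sigma<1/2$, one can construct a Label Cover instance in time $n^{O(\log(1/\sigma))}$ such that the following holds. If $\varphi$ is satisfiable, some labelling satisfies every edge. Otherwise no labelling satisfies more than a $\sigma$ fraction of the edges.
\end{fact}

We also need a small hash family, essentially the powering construction of~\cite{AGHP92}.

\begin{lem}\label{lem:hash}
For integers $n\ge1$ and $q\ge0$, one can construct in time polynomial in $n2^q$ an indexed family $\HH_q$ of at most $(2n2^q)^2$ maps $\{0,1\}^n\to\{0,1\}^q$ such that, for all $y\ne y'$ and all $z$,
\[
\Pr_{h\in\HH_q}[h(y)\oplus h(y')=z]\le 2\cdot 2^{-q}.
\]
\end{lem}
\begin{proof}
Let $\mathbb F$ be a field of characteristic 2 with $n2^q\le|\mathbb F|\le2n2^q$. For $\alpha,\beta\in\mathbb F$, let $h_{\alpha,\beta}(y)$ consist of the first $q$ coordinates of $\beta\sum_i y_i\alpha^{i-1}$ in a fixed basis over $\mathbb F_2$. The polynomial $\sum_i(y_i-y'_i)\alpha^{i-1}$ vanishes for at most a $2^{-q}$ fraction of the $\alpha$. For any other $\alpha$, the string $h_{\alpha,\beta}(y)\oplus h_{\alpha,\beta}(y')$ is uniformly distributed when $\beta$ is.
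\end{proof}

The last tool will limit how many items a no-instance can use.

\begin{lem}\label{lem:tickets}
Let $\varphi$ and $m$ be as in Fact~\ref{fact:pcp}, and let $a,K$ be positive integers. In randomized time $(nK2^{m/a})^{O(1)}$ we can construct sets $Y_1,\dots,Y_K$ of Boolean variables and, for each $i$, a set $T_i$ of assignments to $Y_i$, called \emph{tickets}, with the following properties. Say that two tickets are \emph{compatible} if they agree on their common variables.
\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, there are pairwise compatible tickets $\tau_1\in T_1,\dots,\tau_K\in T_K$.
\item[(ii)] Otherwise, with probability at least $0.99$, there are no $a$ pairwise compatible tickets taken from sets $T_i$ with distinct indices.
\end{enumerate}
\end{lem}
\begin{proof}
Put $s=\lceil(\ln K+m/a+5)/\eta\rceil$. For each $i$, draw $s$ clauses of $\varphi'$ uniformly at random, with all draws independent. Let $Y_i$ be the set of variables in these clauses, and let $T_i$ consist of the assignments to $Y_i$ that satisfy all $s$ of them. There are at most $8^s$ assignments to try. Restricting a satisfying assignment of $\varphi'$ proves (i).

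For (ii), pairwise compatible tickets extend to a single assignment. So a failure gives an assignment and $a$ indices such that the assignment satisfies all $as$ clauses drawn for those indices. By the union bound, this has probability at most $2^mK^ae^{-\eta as}\le e^{-5}<0.01$.
\end{proof}

\subsection{Constructing the Gadget}
\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
Let $a=\lceil\sqrt n\,\rceil$, and let $\ell$ be the least power of two that is at least $\log_2n$. Apply Fact~\ref{fact:lc} with $\sigma=1/(\ell^4a^2)$. The resulting instance has size $n^{O(\log n)}$. Let $Q=2^q$ and $R=2^r$ be the least powers of two with
\[
Q\ge\Delta_V,\qquad R\ge2\ell^2a .
\]
Using the families of Lemma~\ref{lem:hash} for strings of length $n$, define
\[
\Omega=V\times\HH_q\times\HH_r\times\{0,1\}^q\times\{0,1\}^r .
\]
With $H=|\HH_q||\HH_r|$ we have $|\Omega|=|V|HQR=n^{O(\log n)}$. Let $K$ be the least power of two that is at least $|\Omega|^{\ell R}$. Then $Q$ divides $K$, and
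\begin{equation}\label{eq:K}
\log K=O(a\log^5n).
\end{equation}
Apply Lemma~\ref{lem:tickets} with these values of $a$ and $K$.

\medskip\noindent\emph{Items.}
There is one group for each triple $(u,\nu,z)$ with $u\in U$, $\nu\in\{1,\dots,\ell K/Q\}$ and $z\in\{0,1\}^q$. Thus each $u$ owns $\ell K$ groups. Divide them arbitrarily into $\ell$ \emph{batches} of $K$ groups, and index the groups of each batch by $1,\dots,K$. A group with index $i$ contains one item for each pair $(\tau,\alpha)\in T_i\times\Sigma_U$. In other words, an item carries a ticket and a label.

\medskip\noindent\emph{Constraints.}
Besides the group rows, $B$ has two rows for each batch and each pair of indices $i<i'$. For a ticket $\tau$ in $T_i$ or $T_{i'}$, let $\theta(\tau)\in[0,1)$ be the number whose binary digits are the values of $\tau$ on $Y_i\cap Y_{i'}$, listed in a fixed order. In the two rows, an item of group $i$ with ticket $\tau$ has coefficients $\theta(\tau)$ and $1-\theta(\tau)$. An item of group $i'$ with ticket $\tau'$ has coefficients $1-\theta(\tau')$ and $\theta(\tau')$. All other coefficients are zero. Either item fits on its own, and the two fit together exactly when $\theta(\tau)=\theta(\tau')$.

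So a set is admissible exactly when it has at most one item from each group and, within each batch, its tickets are pairwise compatible. Each column of $B$ has at most $1+2(K-1)$ nonzeroes.

\medskip\noindent\emph{Footprints.}
By~\eqref{eq:K}, for large $n$ we can encode the pairs $(u,\nu)$ as distinct strings in $\{0,1\}^n$. We do the same for the labels in $\Sigma_V$. An item $j$ in group $(u,\nu,z)$ with label $\alpha$ gets the footprint
\[
F_j=\Bigl\{\bigl(v,\ h,\ h',\ h(u,\nu)\oplus z,\ h'(\pi_{uv}(\alpha))\bigr)\ :\ v\text{ adjacent to }u,\ h\in\HH_q,\ h'\in\HH_r\Bigr\},
\]
which has size $t=\Delta_UH$. The whole construction takes time $(nK2^{m/a})^{O(1)}n^{O(\log n)}=2^{\Ot(\sqrt n)}$.

\medskip\noindent\emph{Proof of (a).}
Fix an element of $\Omega$, with first coordinate $v$. If it lies in a footprint from group $(u,\nu,z)$, then $u$ is adjacent to $v$, and $z$ is determined by $u$ and $\nu$. So the gadget has degree
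\[
D=\Delta_V\,\ell K/Q .
\]
Since $\Delta_V\le Q<2\Delta_V$, we have $\ell K/2<D\le\ell K$. Together with the choice of $K$ and~\eqref{eq:K}, this gives (a).

\medskip\noindent\emph{Proof of (b).}
Take a labelling $(\alpha_u),(\beta_v)$ that satisfies every edge, and take tickets $\tau_1,\dots,\tau_K$ from Lemma~\ref{lem:tickets}(i). From a group with owner $u$ and index $i$, put the item $(\tau_i,\alpha_u)$ into $O$. Then $O$ is admissible, and
\[
t|O|=\Delta_UH\cdot|U|\ell K=\Delta_V|V|H\ell K=D|V|HQ=D|\Omega|/R .
\]
In every element of $F(O)$ the last coordinate is $h'(\beta_v)$, which is determined by the other coordinates. Hence $|F(O)|\le|\Omega|/R$.

\medskip\noindent\emph{Proof of (c).}
Suppose that the conclusion of Lemma~\ref{lem:tickets}(ii) holds, and let $S$ be admissible. Then $S$ has fewer than $a$ items in each batch, so each $u\in U$ owns at most $\ell a$ items of $S$.

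Define a \emph{meeting} to be an ordered triple $(j,j',v)$, where $j\ne j'$ are items of $S$ and $v$ is adjacent to the owners of both. The owners may coincide. There are at most $|S|\Delta_U\Delta_V\ell a$ meetings. Call a meeting \emph{agreeing} if the labels of $j$ and $j'$ project to the same label at $v$.

We claim that at most $(\ell a)^2\sigma|V|\Delta_V^2$ meetings are agreeing. Split $S$ into $\ell a$ parts, each with at most one item per owner, and extend the labels in each part to a labelling of $U$. For two such labellings $f,f'$, possibly equal, let $Z$ count the triples $(u,u',v)$ in which $uv$ and $u'v$ are edges and $\pi_{uv}(f(u))=\pi_{u'v}(f'(u'))$. Label $U$ by $f$, and label each $v$ by $\pi_{u'v}(f'(u'))$ for a uniformly random neighbour $u'$. The expected number of satisfied edges is $Z/\Delta_V$. By Fact~\ref{fact:lc} this is at most $\sigma|V|\Delta_V$. Summing over the $(\ell a)^2$ ordered pairs of parts proves the claim.

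Next fix a meeting $(j,j',v)$, and count the elements of $F_j\cap F_{j'}$ with first coordinate $v$. The two items lie in different groups $(u,\nu,z)\ne(u',\nu',z')$. If $(u,\nu)=(u',\nu')$, their fourth coordinates differ for every $h$. Otherwise, by Lemma~\ref{lem:hash}, these coordinates are equal for at most a $2/Q$ fraction of the $h$. If the meeting is not agreeing, then in addition the fifth coordinates are equal for at most a $2/R$ fraction of the $h'$. So the count is at most $2H/Q$ for an agreeing meeting, and at most $4H/(QR)$ for any other meeting.

By inclusion--exclusion, with the sum below taken over ordered pairs of items of $S$,
\begin{align*}
t|S|-|F(S)|\ \le\ \frac12\sum_{j\ne j'}|F_j\cap F_{j'}|
&\le\ \frac{2H}{QR}\,|S|\Delta_U\Delta_V\ell a+\frac HQ\,(\ell a)^2\sigma|V|\Delta_V^2\\
&\le\ \frac{2\ell a}{R}\,t|S|+(\ell a)^2\sigma\,\frac{|\Omega|}{R}
\ \le\ \frac{t|S|}{\ell}+\frac{|\Omega|}{\ell^2R}.
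\end{align*}
The second line uses $\Delta_V\le Q$ and then the choices of $R$ and $\sigma$. This is (c).
\end{proof}

\subsection{Slower Algorithms}
The choice $a=\lceil\sqrt n\,\rceil$ served only to balance $\log K$ against $m/a$. With a stronger assumption on 3SAT, the same reduction excludes some superpolynomial running times.

\begin{cor}
Let $0<\epsilon<1$ and $C\ge0$ be constants. Suppose that $k$-CS PIPs have a randomized $((1-\epsilon)k+C)$-approximation algorithm with running time either $N^{(\log N)^{1-\Omega(1)}}$ or $2^{(\log k)^{O(1)}}N^{O(1)}$. Then 3SAT with $n$ clauses has a bounded-error algorithm with running time $2^{n^{1-\Omega(1)}}$.
\end{cor}
\begin{proof}
The first case follows from $\log N=\Ot(\sqrt n)$. For the second, repeat the construction with $a=\lceil n^\gamma\rceil$ for a constant $0<\gamma\le1/2$. By~\eqref{eq:K} we now have $\log k=\Ot(n^\gamma)$, and the reduction takes time $2^{\Ot(n^{1-\gamma})}$. The rest of the analysis is unchanged. It remains to take $\gamma$ small in terms of the exponent of $\log k$.
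\end{proof}

\section{A Matching Algorithm for $k$-Column-Sparse PIPs}\label{sec:alg}
We begin by simplifying the program. Fix variables with zero columns at their best values and remove them. Remove each item $j$ that has zero profit or has $A_{ij}>b_i$ for some $i$. Discard empty rows, and scale so that $b=\vo$. Lower each $d_j$ to the largest integer value that $x_j$ can take on its own. Write $d_j=1+2+\dots+2^{h-1}+d'$ with $0\le d'<2^h$, and replace $x_j$ by one 0-1 variable for each nonzero summand, scaling the column and the profit by that summand. The subset sums are exactly $0,\dots,d_j$, so the new program is equivalent to the old one. Finally, add the constraints $x_j\le1$ as rows of $A$.

We now have a $(k+1)$-CS program on an item set $J$ in which every singleton is feasible. Let $\PP$ be the convex hull of the feasible sets. Fix an integer $s\ge4$, put $\delta=1/s$, and define
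\[
r(j,j')=\sum_{i:\ A_{ij}>0,\ A_{ij'}>0}(A_{ij}+A_{ij'}) .
\]
The row $x_j\le1$ gives $r(j,j)\ge2$. For a vector $w$ and a set or multiset $S$, we write $w(S)=\sum_{j\in S}w_j$.

The first lemma says that a set which cannot be improved locally yields a valid inequality for $\PP$. Its weights are auxiliary and have nothing to do with the profits.

\begin{lem}\label{lem:local}
Suppose we are given positive integers $(g_j)_{j\in J}$, a feasible set $S$ and a set $J'\subseteq J$. Put $w_j=g_j^s$. In polynomial time we can either find a feasible set $S'$ with $S'\setminus S\subseteq J'$ and $w(S'\setminus S)>(1+\delta/4)\,w(S\setminus S')$, or conclude that every $x\in\PP$ satisfies
\begin{equation}\label{eq:cut}
\sum_{j\in J'}x_jg_j\Bigl(1-\delta-\sum_{j'\in S}r(j,j')\frac{w_{j'}}{w_j+w_{j'}}\Bigr)\ \le\ 2s\,g(S).
\end{equation}
\end{lem}
\begin{proof}
A \emph{move} is a pair $(I,E)$, where $I\subseteq J'\setminus S$ is feasible, $1\le|I|\le s$, and $E\subseteq S$ has at most one element. For a move and a row $i$, let $\mu_i$ be the least weight of a set $E_i\subseteq S\setminus E$ such that $(S\setminus(E\cup E_i))\cup I$ satisfies row $i$. Call the move \emph{cheap} if
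\[
w(E)+\sum_i\mu_i\le(1-\delta/2)\,w(I).
\]
Finding $\mu_i$ is a minimum knapsack problem, so its FPTAS (see~\cite{KPP04}) gives a suitable $E_i$ of weight at most $(1+\delta/4)\mu_i$. For every move we test the feasible set $S'=(S\setminus(E\cup\bigcup_iE_i))\cup I$. Since $(1+\delta/4)^2(1-\delta/2)<1$, every cheap move gives a set $S'$ as required. So assume that no move is cheap. It suffices to prove~\eqref{eq:cut} when $x$ is a feasible set $O$.

For each row $i$, take a circle of circumference 1. Represent the items $j\in S$ with $A_{ij}>0$ by disjoint half-open arcs of length $A_{ij}$. Separately do the same for $O$, and rotate the arcs of $O$ together by a uniformly random angle. For $j\in O$, let the multiset $B_j$ contain one copy of $j'\in S$ for each row in which the arcs of $j$ and $j'$ meet. Two arcs meet with probability at most the sum of their lengths, so the expected multiplicity of $j'$ in $B_j$ is at most $r(j,j')$. Deleting from $S$ the items whose arcs meet those of $I$ makes room for $I$ in that row. Hence every move with $I\subseteq O$ satisfies
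\begin{equation}\label{eq:arcs}
\sum_i\mu_i\le\sum_{j\in I}w(B_j\setminus E),
\end{equation}
where $B_j\setminus E$ omits all copies of the member of $E$.

Put $\lambda_j=\sum_{j'\in B_j}w_{j'}/(w_j+w_{j'})$, and call $j\in(O\cap J')\setminus S$ \emph{loose} if $\lambda_j<1-\delta$. Let $j$ be loose. The move $(\{j\},\varnothing)$ is not cheap, so~\eqref{eq:arcs} gives $w(B_j)>(1-\delta/2)w_j$. In particular $B_j$ is nonempty. We \emph{charge} $j$ to a heaviest member $h$ of $B_j$. Then
\begin{equation}\label{eq:loose}
w(B_j)\le\lambda_j(w_j+w_h)<(1-\delta)(w_j+w_h).
\end{equation}
The two bounds on $w(B_j)$ imply $w_j<2sw_h$, and so $g_j<(2s)^{1/s}g_h\le2g_h$.

Suppose that a set $I$ of $s$ loose items were charged to the same $h$. By~\eqref{eq:arcs} and~\eqref{eq:loose}, the move $(I,\{h\})$ would satisfy
\[
w_h+\sum_i\mu_i\le w_h+\sum_{j\in I}\bigl((1-\delta)w_j-\delta w_h\bigr)=(1-\delta)w(I),
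\]
so it would be cheap. Thus fewer than $s$ items are charged to each $h$, and the values $g_j$ of the loose items sum to at most $2s\,g(S)$. Consequently, for every choice of rotations,
\[
\sum_{j\in(O\cap J')\setminus S}g_j(1-\delta-\lambda_j)\le2s\,g(S).
\]
Take expectations. The remaining terms of~\eqref{eq:cut}, those with $j\in S$, are nonpositive because $r(j,j)\ge2$. This proves~\eqref{eq:cut}.
\end{proof}

The next step tries to write a scaled fractional point, up to a small error, as an average of feasible sets. Let
\[
\rho=\frac{1-2\delta}{(1+\delta)(k+1)+2s},\qquad G=8s^2,\qquad M=s^3G|J|^3 .
\]

\begin{lem}\label{lem:round}
Given a rational $x\ge\vz$ with $Ax\le\vo$, we can find in polynomial time either an inequality that is valid for $\PP$ and violated by $x$, or a feasible set of profit at least $\rho\,cx/(1+\delta)$.
\end{lem}
\begin{proof}
We use the procedure in Figure~\ref{fig:alg}.

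\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textsc{RoundOrCut}$(x)$
\begin{enumerate}
\item Start with empty sets $S_1,\dots,S_M$. At all times, let $n_j$ be the number of these sets that contain $j$, let $g_j=\lfloor\rho Mx_j\rfloor+1-n_j$, and let $J'=\{j:g_j\ge G\}$.
\item While Lemma~\ref{lem:local} finds a set $S'$ for one of the $M$ sets, replace that set by $S'$.
\item If $x$ violates~\eqref{eq:cut} for one of the $M$ sets, return that inequality.
\item Otherwise return the most profitable set among $S_1,\dots,S_M$ and the singletons.
\end{enumerate}
\end{minipage}}
\caption{Rounding a fractional point or separating it from $\PP$.}\label{fig:alg}
\end{figure}

Only members of $J'$ are inserted, so we always have $g_j\ge1$, and hence $n_j\le\rho Mx_j$. To bound the running time, consider the nonnegative integer
\[
\Psi=\sum_j\bigl(1^s+2^s+\dots+(g_j-1)^s\bigr)\le|J|M^{s+1}.
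\]
Removing $j$ from a set raises $\Psi$ by $g_j^s=w_j$. Inserting $j\in J'$ lowers it by $(g_j-1)^s\ge(1-s/G)w_j\ge w_j/(1+\delta/4)$. So every replacement lowers $\Psi$, and there are polynomially many replacements. When they stop, all $M$ inequalities~\eqref{eq:cut} are valid for $\PP$.

Suppose that $x$ satisfies all of them, and put $\Gamma=\sum_jx_jg_j$. Since $x\le\vo$, the items outside $J'$ contribute at most $G|J|$ to $\Gamma$. Averaging the $M$ inequalities and using $n_j/M\le\rho x_j$ gives
\begin{equation}\label{eq:avg}
(1-\delta)(\Gamma-G|J|)\le\rho Z+2s\rho\Gamma,
\qquad\text{where}\quad
Z=\sum_{j,j'}x_jx_{j'}\,r(j,j')\,\frac{g_jw_{j'}}{w_j+w_{j'}} .
\end{equation}
Expand $r(j,j')$, and exchange the names $j$ and $j'$ in the terms that contain $A_{ij}$. This gives
\[
Z=\sum_jx_j\sum_{i:\,A_{ij}>0}\ \sum_{j'}A_{ij'}x_{j'}\,\frac{g_jw_{j'}+g_{j'}w_j}{w_j+w_{j'}} .
\]
With $y=g_{j'}/g_j$, the last fraction equals $g_j\bigl(1+\frac{y-1}{y^s+1}\bigr)$. This is at most $(1+\delta)g_j$, because $y^s\ge1+s(y-1)$. As $Ax\le\vo$ and $A$ is $(k+1)$-CS, we obtain $Z\le(1+\delta)(k+1)\Gamma$. By the choice of $\rho$, the right side of the inequality in~\eqref{eq:avg} is therefore at most $(1-2\delta)\Gamma$. It follows that $\Gamma\le sG|J|$.

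The shortfall $\rho Mx_j-n_j$ is nonnegative, at most $g_j$, and at most $Mx_j$. So its square is at most $Mx_jg_j\le M\Gamma$, and
\[
\rho x_j-\frac{n_j}M\le\sqrt{\frac{sG|J|}{M}}=\frac{\delta}{|J|}.
\]
The average profit of $S_1,\dots,S_M$ is thus at least $\rho\,cx-\delta\max_jc_j$. The returned set has profit at least this average, and also at least $\max_jc_j$. The lemma follows.
\end{proof}

\begin{algagain}
For every fixed $0<\epsilon<1$, $k$-CS PIPs with $k$ part of the input have a deterministic polynomial-time $((1+\epsilon)k+O(1/\epsilon))$-approximation algorithm.
\end{algagain}
\begin{proof}
Let $c_{\max}=\max_jc_j$, so that $c_{\max}\le\OPT\le|J|c_{\max}$. We try all targets $\tau=\frac12c_{\max}(1+\delta)^i$ with $i=0,1,\dots$ and $\tau\le|J|c_{\max}$. One of them satisfies
\[
\frac{1-\delta}{1+\delta}\,\OPT\le\tau\le(1-\delta)\OPT .
\]
For this target, let $\PP_\tau=\{x\in\PP:cx\ge\tau\}$. If $x^*$ is an optimal solution, then $\PP_\tau$ contains $(1-\delta)x^*+\delta y$ for every $y\ge\vz$ with $\sum_jy_j\le1$. So $\PP_\tau$ is a subset of the unit cube with volume at least $\delta^{|J|}/|J|!$.

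Run the ellipsoid method~\cite{GLS88} on $\PP_\tau$. If the current centre violates $x\ge\vz$, $Ax\le\vo$ or $cx\ge\tau$, cut with the violated constraint. Otherwise apply Lemma~\ref{lem:round}, and cut with its inequality if it returns one. Every cut is valid for $\PP_\tau$ and has polynomial encoding length. By the volume bound, only polynomially many cuts can occur. So within that many steps the lemma returns a feasible set of profit at least $\rho\tau/(1+\delta)$.

We allow the same number of steps for every target and output the best set found. The approximation ratio is at most
\[
\frac{(1+\delta)^2\bigl((1+\delta)(k+1)+2s\bigr)}{(1-\delta)(1-2\delta)}=(1+O(\delta))k+O(1/\delta).
\]
Choosing a suitable $s=\Theta(1/\epsilon)$ completes the proof.
\end{proof}

\section{Open Problems}
Theorem~\ref{thm:hard} says nothing about fixed $k$. For each large fixed $k$, is there an algorithm with running time $N^{f(k)}$ and ratio $0.99k$ for arbitrary profits? Our gadget is no obstacle to this, since $|\Omega|\le k$ and so all subsets of $\Omega$ could be enumerated.

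We also do not know whether the assumption in Theorem~\ref{thm:hard} can be weakened to $\mathsf{NP}\not\subseteq\mathsf{BPP}$. A new construction seems to be needed. In ours $a\le\log_2K$, so trying all sets of $a$ items in one batch distinguishes the two cases in quasipolynomial time.

Finally, our columns mix very small and very large entries. It would be interesting to find the best leading coefficient for the column-restricted programs of~\cite{Par11}, in which all nonzeroes of a column are equal.

\begin{thebibliography}{99}\small
\bibitem{AIM14} S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. \emph{CCC}, 2014.
\bibitem{AGHP92} N. Alon, O. Goldreich, J. H{\aa}stad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms} 3, 1992.
\bibitem{ALMSS98} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
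\bibitem{BKNS12} N. Bansal, N. Korula, V. Nagarajan and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. \emph{Theory of Computing} 8, 2012.
\bibitem{BHNSS06} R. Bar-Yehuda, M. M. Halld\'orsson, J. Naor, H. Shachnai and I. Shapira. Scheduling split intervals. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{BS08} E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{Ber00} P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. \emph{Nordic J. Comput.} 7, 2000.
\bibitem{BSSX20} B. Brubach, K. A. Sankararaman, A. Srinivasan and P. Xu. Algorithms to approximate column-sparse packing problems. \emph{SODA}, 2018. arXiv:1711.02724.
\bibitem{CFLP00} R. D. Carr, L. Fleischer, V. J. Leung and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.
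\bibitem{CCK17} P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. \emph{FOCS}, 2017.
\bibitem{CHS15} A. Chen, D. G. Harris and A. Srinivasan. Partial resampling to approximate covering integer programs. arXiv:1507.07402, 2015.
\bibitem{CN06} J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. \emph{J. ACM} 53, 2006.
\bibitem{Din07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.
\bibitem{DGKR05} I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.} 34, 2005.
\bibitem{DM18} I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867, 2018.
\bibitem{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
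\bibitem{FGLSS96} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM} 43, 1996.
\bibitem{GP26} M. X. Goemans and Y. Pan. A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932, 2026.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HM26} M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
\bibitem{HSS06} E. Hazan, S. Safra and O. Schwartz. On the complexity of approximating $k$-set packing. \emph{Computational Complexity} 15, 2006.
\bibitem{HMWZC26} M. Hu, J. Ma, J. Wu, A. Zhang and Y. Chen. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893, 2026.
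\bibitem{IPZ01} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{KPP04} H. Kellerer, U. Pferschy and D. Pisinger. \emph{Knapsack Problems}. Springer, 2004.
\bibitem{LST25} E. Lee, O. Svensson and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. \emph{STOC}, 2025.
\bibitem{MZ26} D. Minzer and K. Z. Zheng. Near optimal hardness of approximating $k$-CSP. \emph{STOC}, 2026.
\bibitem{Par11} O. Parekh. Iterative packing for demand and hypergraph matching. \emph{IPCO}, 2011.
\bibitem{PC11} D. Pritchard and D. Chakrabarty. Approximability of sparse integer programs. \emph{Algorithmica} 61, 2011.
\bibitem{Raz98} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{Tre01} L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. \emph{STOC}, 2001.
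\bibitem{Zuc96} D. Zuckerman. On unapproximable versions of NP-complete problems. \emph{SIAM J. Comput.} 25, 1996.
\end{thebibliography}
\end{document}
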